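\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\IU}{\mathrm{i}}
\DeclareMathOperator{\rank}{rank}

\title{A Direct Proof of the Monotonic Effect of Damping\\ in Symmetric Second-Order Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider equilibrium points of $M\ddot x+D\dot x+f(x)=0$, where $M$ is symmetric and nonsingular, $D$ is positive semidefinite, and $\nabla f$ is symmetric at the equilibrium. Gholami and Sun proved that increasing $D$ in the semidefinite order creates no new eigenvalue of the linearization on the imaginary axis. We prove their theorem, under exactly their hypotheses, in a few lines and with no auxiliary lemma. The classical energy balance shows that the added damping annihilates the velocity of each imaginary-axis mode of the more damped system. That mode is therefore also a mode of the less damped system. The proof needs no matrix pencil, rank inequality, or case distinction. We also recover their rank inequality and, for positive definite $M$ and $\nabla f$, their observability test for hyperbolicity. A separate argument shows that algebraic multiplicities on the imaginary axis cannot increase either.
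\end{abstract}

\noindent\textbf{Key words.} Damping, second-order systems, hyperbolicity, energy balance, swing equations.

\section{Introduction}

This paper concerns the second-order system
\begin{equation}\label{eq:ode}
M\ddot x+D\dot x+f(x)=0
\end{equation}
and its first-order form
\begin{equation}\label{eq:first}
\dot x=y,\qquad \dot y=-M^{-1}\bigl(Dy+f(x)\bigr).
\end{equation}
Here $f:\R^n\to\R^n$ is continuously differentiable, the inertia matrix $M$ is real symmetric and nonsingular, and the damping matrix $D$ is real symmetric and positive semidefinite (PSD).

A standard instance is a lossless power network, whose rotor angles obey the swing equations
\begin{equation}\label{eq:swing}
m_j\ddot\delta_j+d_j\dot\delta_j=P_j-\sum_{k=1}^n b_{jk}\sin(\delta_j-\delta_k),\qquad j=1,\dots,n,
\end{equation}
with $m_j>0$, $d_j\ge0$, and $b_{jk}=b_{kj}$. Nonzero imaginary eigenvalues of the linearization correspond to oscillations that do not decay. One would therefore like to know that \emph{adding damping cannot create such eigenvalues}. The main theorem of Gholami and Sun \cite[Theorem 3.8]{GS} guarantees this at every equilibrium where $\nabla f$ is symmetric, even if $M$ and $\nabla f$ are indefinite. Our purpose is to give a simpler proof.

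\subsection{Literature Review}

The proof in \cite{GS} converts the eigenvalue problem into the singularity of a quadratic matrix pencil and then applies a rank inequality for complex symmetric matrices. That inequality is obtained from the Autonne--Takagi factorization, Sylvester's law of inertia, a determinant formula for rank-one updates, an induction over such updates, and a lemma on principal submatrices.

Another line of work rests on the principle that an imaginary-axis mode dissipates no energy. For dissipative Hamiltonian matrices and pencils, which have a definite or semidefinite energy, it appears in \cite{MMS,MMW18}. Alam, Mehrmann, and Truhar \cite[Theorem 28 and the discussion after it]{AMT} show that the imaginary eigenvalues of a damped mass-spring system are eigenvalues of the undamped one. They work with positive definite $M$ and note that most of their results extend to nonsingular Hermitian $M$. Gholami and Sun use a real-variable form of the principle for positive definite $M$ and $\nabla f$ \cite[Theorem 4.3]{GS}, and they observe that it confirms the monotonicity of hyperbolicity in that case.

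The earlier result closest to our argument is a kernel lemma of Mehl, Mehrmann, and Wojtylak \cite[Lemma 4.3(i)]{MMW21}. It implies that a vector annihilated by the sum of a skew-Hermitian matrix and two PSD matrices is annihilated by each of the three. Combined with the pencil reduction, it gives the shortest route to the full theorem that we can assemble from the literature. Remark~\ref{rem:compare} compares that route with ours.

The energy balance itself is classical, and we claim no novelty for it. In matrix form it is a Lyapunov identity with a semidefinite right-hand side, the setting of Carlson and Schneider \cite{CS}.

\subsection{Contributions}

In the following list, $M$ is symmetric and nonsingular, $\nabla f$ is symmetric at the equilibrium, and all damping matrices are PSD.
\begin{enumerate}
\item We prove the monotonicity theorem at full strength by applying the energy balance directly to an eigenvector of the Jacobian (Theorem~\ref{thm:main}). The proof shows that the eigenspaces are nested, and not only the sets of eigenvalues.
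\item We give short proofs of the rank inequality of \cite{GS} (Theorem~\ref{thm:rank}) and of their hyperbolicity test for positive definite $M$ and $\nabla f$ (Theorem~\ref{thm:hyp}). Both follow known arguments.
\item We show that added damping cannot raise the algebraic multiplicity of an eigenvalue on the imaginary axis (Theorem~\ref{thm:mult}).
\end{enumerate}
The proof of the first item uses nothing from the other two.

\subsection{Organization}

Section~\ref{sec:background} fixes the notation and the question. Section~\ref{sec:main} contains the proof of the monotonicity theorem. Section~\ref{sec:hyp} treats hyperbolicity and multiplicities, Section~\ref{sec:power} returns to the swing equations, and Section~\ref{sec:conclusions} concludes.

\section{Background}\label{sec:background}

\subsection{Notations}

Let $\Sym^n$, $\Sym^n_+$, and $\Sym^n_{++}$ be the sets of real $n\times n$ matrices that are symmetric, symmetric PSD, and symmetric positive definite, respectively. We write $B\succeq A$ when $B-A\in\Sym^n_+$. The imaginary axis, including the origin, is $\C_0$. The spectrum of $A$ is $\sigma(A)$, and $w^*$ is the conjugate transpose of $w$. Real matrices act on complex vectors. For $w\in\C^n$, the number $w^*Bw$ is real when $B\in\Sym^n$, and it equals $\|B^{1/2}w\|^2$ when $B\in\Sym^n_+$.

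\subsection{Problem Statement}

Let $f(x_0)=0$ and $L:=\nabla f(x_0)$. Whatever the damping, $(x_0,0)$ is an equilibrium point of \eqref{eq:first}, with Jacobian
\begin{equation}\label{eq:J}
J(D):=\begin{bmatrix}0&I\\-M^{-1}L&-M^{-1}D\end{bmatrix}.
\end{equation}
The equilibrium is \emph{hyperbolic} if $\sigma(J(D))\cap\C_0$ is empty. We ask how this set changes when $D$ increases while $M$ and $L$ stay fixed.

\section{Monotonicity via Energy Balance}\label{sec:main}

The inclusion \eqref{eq:mono} below is \cite[Theorem 3.8]{GS}.

\begin{theorem}[monotonicity of imaginary-axis modes]\label{thm:main}
Let $M\in\Sym^n$ be nonsingular, $L\in\Sym^n$, and $D_I,D_{II}\in\Sym^n_+$ with $D_{II}\succeq D_I$. Put $J_I:=J(D_I)$ and $J_{II}:=J(D_{II})$. If $J_{II}z=\lambda z$ with $\lambda\in\C_0$, then $J_Iz=\lambda z$. In particular,
\begin{equation}\label{eq:mono}
\sigma(J_{II})\cap\C_0\subseteq\sigma(J_I)\cap\C_0 .
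\end{equation}
\end{theorem}

\begin{proof}
Write $z=(v,u)$. The two block rows of $J_{II}z=\lambda z$ say that $u=\lambda v$ and $D_{II}u=-Lv-\lambda Mu$. Multiplying the second by $u^*=\bar\lambda v^*$ gives
\begin{equation}\label{eq:energy}
u^*D_{II}u=-\bar\lambda\,v^*Lv-\lambda\,u^*Mu .
\end{equation}
The left side is real and the right side lies in $\C_0$, so both vanish. Since $D_I\succeq0$,
\[
\|(D_{II}-D_I)^{1/2}u\|^2=u^*D_{II}u-u^*D_Iu\le0 .
\]
Hence $D_Iu=D_{II}u$, and \eqref{eq:J} gives $J_Iz=J_{II}z=\lambda z$.
\end{proof}

\begin{remark}\label{rem:compare}
The route through the kernel lemma of \cite{MMW21} has four steps.
\begin{enumerate}
\item[(a)] Prove that $\IU\beta\in\sigma(J(D))$ if and only if $L-\beta^2M+\IU\beta D$ is singular.
\item[(b)] Deal with $\beta=0$ and with the sign of $\beta$.
\item[(c)] Prove the kernel lemma and apply it to the pencil with damping $D_{II}$.
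\item[(d)] Reassemble the pencil with damping $D_I$, and return to $J_I$ by the converse direction of (a).
\end{enumerate}
Our proof retains only the reading of the two block rows from (a) and one quadratic form from (c). Two choices remove the rest. We test against the velocity $u$ instead of the position $v$, so the dissipation appears without a factor $\beta$ and (b) is unnecessary. We also compare the two Jacobians on the same vector, so nothing has to be reassembled. The positivity argument is common to both routes, and the saving is in the reductions around it.
\end{remark}

\begin{remark}
The symmetry of $M$ and $L$ serves only to make $u^*Mu$ and $v^*Lv$ real, which is why their signs do not matter. The theorem fails for unsymmetric $L$ \cite[Remark 3.9]{GS}. It also fails without $D_I\succeq0$. For $n=1$, $M=L=1$, $D_I=-1$, and $D_{II}=0$, the numbers $\pm\IU$ are eigenvalues of $J_{II}$ but not of $J_I$.
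\end{remark}

The matrix perturbation result \cite[Theorem 3.7]{GS} is no longer needed for monotonicity, but it has an equally short proof. The argument is in substance that of \cite[Lemma 4.3(i)]{MMW21}.

\begin{theorem}[rank inequality]\label{thm:rank}
If $A\in\Sym^n$ and $D,E\in\Sym^n_+$, then $\rank(A+\IU D)\le\rank(A+\IU D+\IU E)$.
\end{theorem}

\begin{proof}
Let $(A+\IU D+\IU E)w=0$. Multiplying by $w^*$ and taking imaginary parts gives $\|D^{1/2}w\|^2+\|E^{1/2}w\|^2=0$. Thus $Ew=0$, and so $(A+\IU D)w=0$. This inclusion of kernels implies the inequality.
\end{proof}

\begin{remark}
In the rank-deficient case, the proof in \cite{GS} treats the factorization $A+\IU D=U\Sigma U^\top$ as a unitary similarity. In general it is only a congruence: $\operatorname{diag}(\IU,0)$ is not similar to $\Sigma=\operatorname{diag}(1,0)$. The proof above avoids that step. The monotonicity theorem of \cite{GS} uses only the full-rank case and is unaffected.
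\end{remark}

\section{Impact on Hyperbolicity and Multiplicity}\label{sec:hyp}

\subsection{Conditions for Hyperbolicity}

A pair of $n\times n$ matrices $(A,B)$ is \emph{observable} if no complex eigenvector of $A$ lies in $\ker B$. Part (i) of the next theorem is the known characterization by undamped modes (compare \cite{MMS,AMT}). The equivalence in part (ii) is \cite[Theorem 4.3]{GS}.

\begin{theorem}[hyperbolicity and observability]\label{thm:hyp}
Let $M\in\Sym^n$ be nonsingular, $L\in\Sym^n$, and $D\in\Sym^n_+$.
\begin{enumerate}
\item[(i)] For real $\beta\ne0$, we have $\IU\beta\in\sigma(J(D))$ if and only if some $v\ne0$ satisfies $Lv=\beta^2Mv$ and $Dv=0$.
\item[(ii)] If $M,L\in\Sym^n_{++}$, the equilibrium is hyperbolic if and only if $(M^{-1}L,M^{-1}D)$ is observable. In that case it is locally asymptotically stable.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) An eigenvector of $J(D)$ for $\IU\beta$ has the form $z=(v,\IU\beta v)$ with $v\neq0$. Theorem~\ref{thm:main} with $D_I=0$ and $D_{II}=D$ gives $J(0)z=\IU\beta z=J(D)z$. The first equality says that $Lv=\beta^2Mv$, and the second then says that $Dv=0$. Conversely, any such $v$ yields the eigenvector $(v,\IU\beta v)$.

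(ii) Since $L$ is nonsingular, $0\notin\sigma(J(D))$. An eigenvector $v$ of $M^{-1}L$ has eigenvalue $v^*Lv/v^*Mv>0$, so the equivalence follows from (i). Finally, the derivation of \eqref{eq:energy} is valid for every eigenpair of $J(D)$. Its real part reads
\[
(\operatorname{Re}\lambda)\,(v^*Lv+u^*Mu)=-u^*Du\le0 .
\]
Hence $\operatorname{Re}\lambda\le0$, and hyperbolicity makes the inequality strict.
\end{proof}

\subsection{Multiplicities under Damping Variations}

Theorem~\ref{thm:main} shows that geometric multiplicities on $\C_0$ cannot increase. Imaginary-axis eigenvalues need not be semisimple under its hypotheses, so algebraic multiplicities require a further argument.

\begin{theorem}[monotonicity of algebraic multiplicities]\label{thm:mult}
Under the hypotheses of Theorem~\ref{thm:main},
\begin{equation}\label{eq:char}
|\det(\lambda I-J_I)|\le|\det(\lambda I-J_{II})|\qquad\text{for all }\lambda\in\C_0 .
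\end{equation}
Consequently, the algebraic multiplicity of each $\lambda\in\C_0$ for $J_{II}$ is at most its algebraic multiplicity for $J_I$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:mult}.
\end{proof}

\section{Application to Lossless Power Systems}\label{sec:power}

In \eqref{eq:swing}, the matrices $M=\operatorname{diag}(m_j)$ and $D=\operatorname{diag}(d_j)$ are diagonal. The matrix $L$ is symmetric at every equilibrium $\delta^0$, since $L_{jk}=-b_{jk}\cos(\delta^0_j-\delta^0_k)$ for $j\ne k$.

\begin{corollary}\label{cor:swing}
At any equilibrium of \eqref{eq:swing} and for real $\beta\ne0$, the number $\IU\beta$ is an eigenvalue of the Jacobian if and only if $Lv=\beta^2Mv$ has a nonzero solution with $v_j=0$ whenever $d_j>0$.
\end{corollary}

\begin{proof}
This is Theorem~\ref{thm:hyp}(i) for diagonal $D$.
\end{proof}

Thus the nonzero imaginary eigenvalues depend on which generators are damped, and not on how strongly. As an illustration in the spirit of \cite[Proposition 5.7]{GS}, take $n=3$, $m_j=1$, $P_j=0$, $b_{jk}=1$ for $j\ne k$, and $\delta^0=0$. The only nonzero eigenvalue of $L$ is $3$, with eigenspace $v_1+v_2+v_3=0$. If only the third generator is damped, the mode $(1,-1,0)$ keeps $\pm\IU\sqrt3$ in the spectrum, however large $d_3$ is. Any positive damping at a second generator removes this pair.

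\section{Conclusions}\label{sec:conclusions}

For symmetric $M$ and $\nabla f(x_0)$, with $M$ nonsingular and the damping PSD, the monotonicity theorem of Gholami and Sun follows from the single identity \eqref{eq:energy}. An imaginary-axis mode of the more damped system dissipates no energy, so it is unchanged when part of the damping is removed. Under the same hypotheses, added damping raises neither the geometric nor the algebraic multiplicity of an eigenvalue on the imaginary axis.

\appendix

\section{Proof of Theorem~\ref{thm:mult}}\label{app:mult}

We begin with an elementary determinant inequality. It is in the spirit of the classical Ostrowski--Taussky inequality, and we make no claim of priority for it.

\begin{lemma}\label{lem:det}
If $A\in\Sym^n$ and $D,E\in\Sym^n_+$, then $|\det(A+\IU D)|\le|\det(A+\IU D+\IU E)|$.
\end{lemma}

\begin{proof}
We may assume that $S:=A+\IU D$ is nonsingular. The ratio of the two determinants is then $\det(I+\IU S^{-1}E)$, so it suffices to show that every nonzero eigenvalue $\mu$ of $\IU S^{-1}E$ has $\operatorname{Re}\mu\ge0$. Let $\IU Ew=\mu Sw$ with $w\ne0$. Then $Ew\ne0$, so $w^*Ew>0$. Multiplying by $w^*$ gives
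\[
\frac1\mu=\frac{w^*Dw-\IU\,w^*Aw}{w^*Ew}.
\]
Hence $1/\mu$, and with it $\mu$, has nonnegative real part.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Taking a Schur complement in \eqref{eq:J} gives
\[
\det(\lambda I-J(D))=\frac{\det(\lambda^2M+\lambda D+L)}{\det M}
\]
for $\lambda\ne0$, and by continuity for all $\lambda$. For $\lambda=\IU\beta$ with $\beta\ge0$, inequality \eqref{eq:char} is Lemma~\ref{lem:det} applied to the matrices $L-\beta^2M$, $\beta D_I$, and $\beta(D_{II}-D_I)$. Complex conjugation covers $\beta<0$.

Now let $\lambda_0\in\C_0$ have algebraic multiplicity $m$ for $J_{II}$. By \eqref{eq:char}, the polynomial $\det(\lambda I-J_I)$ is $O(|\lambda-\lambda_0|^m)$ as $\lambda\to\lambda_0$ along $\C_0$. It therefore vanishes to order at least $m$ at $\lambda_0$.
\end{proof}

\end{document}
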